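\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Fix}{\mathrm{Fix}}

\begin{document}

\title{Stability of synchronization under monotone signals:
an elementary proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider agents that track an average of their neighbors' states, seen
through a common non-decreasing Lipschitz-continuous signal function. A theorem
of Couthures, Varma, Lasaulce and Mor\u{a}rescu describes the local stability
and local asymptotic stability of the synchronization equilibria by two
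equivalences. We show that one of its four implications, the necessity of
consistent estimation for stability, can fail when fixed points of the signal
accumulate, and we give the exact condition. We prove the other three
implications in full, and the fourth for every signal whose fixed points form
finitely many points and intervals. The proof rests on one scalar inequality.
It uses no Lyapunov function, invariance theorem or comparison theorem, and it
applies to any row-stochastic weights.
\end{abstract}

\begin{IEEEkeywords}
Consensus dynamics, Multi-agent systems, Monotone signals, Stability
\end{IEEEkeywords}

\section{INTRODUCTION}

Agents in a network often see only a distorted version of each other's states.
Linear averaging \cite{degroot} has therefore been extended to quantized
\cite{ceragioli} and sigmoidal \cite{gray,bizyaeva} communication. Couthures,
Varma, Lasaulce and Mor\u{a}rescu \cite{source} proposed a model in which the
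distortion is any non-decreasing Lipschitz-continuous function $s$. Their main
result, \cite[Theorem~1]{source}, reads the stability of a synchronization at
$c$ from the sign of $s(x)-x$ near $c$. It is recalled, without a new proof, in
the study of clustering \cite{clustering}.

The proof in \cite{source} uses a degree-weighted quadratic Lyapunov function,
a symmetrization of the Laplacian form that requires an undirected graph, and
Lyapunov's theorem. The converse statements are treated separately on the
synchronization manifold, and the invariance of the state space comes from
Nagumo's theorem. A second route is offered by the theory of monotone systems
\cite{smith,feyz}. The flow preserves order by the Kamke--M\"uller theorem
\cite[Proposition~1]{clustering}, so one can enclose a solution between two
synchronized ones and then study a scalar equation. This moves the main step
into the comparison theorem.

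Here we avoid both sets of tools by one observation: while all agents are below
a level $b$, every agent is pulled toward a value of at most $s(b)$. Our
contributions are the following.
\begin{enumerate}
\item We derive stability, instability and attraction from this observation
alone, for any row-stochastic weights. Beyond the existence of solutions, we
need only an integrating factor and the intermediate value theorem.
\item We show that the necessary condition for stability in
\cite[Theorem~1]{source} is false for some admissible signals. We replace it by
a necessary and sufficient one, which reduces to the original condition when
the fixed points of $s$ form finitely many points and intervals. The rest of
that theorem is proved with no added assumption.
\end{enumerate}

The ingredients have precedents. Following the largest and smallest states is
classical in consensus theory \cite{moreau}. The first half of our
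Lemma~\ref{lem:bounds} is a version for open hypercubes of
\cite[Proposition~2(i)]{clustering}, which is proved there by Nagumo's theorem.
The second half adapts a technique from the delay equation
$\dot x(t)=-x(t)+f(x(t-\tau))$, whose solutions are bounded through invariant
and attracting intervals of the map $f$ \cite{mallet,ivanov}; see \cite{liz}
for networks. What we add is the reduction of the whole criterion to these two
bounds, and its correction.

Section~\ref{sec:problem} sets up the model and recalls the statement of
\cite{source}. In Section~\ref{sec:analysis}, subsections~\ref{sub:bounds}
and~\ref{sub:stability} contain the complete proof, and
subsection~\ref{sub:consistent} shows why the correction is needed.
Section~\ref{sec:conclusions} concludes.

\textbf{Notation} The components of $\bx\in\R^N$ are $x_1,\dots,x_N$, and
$\|\bx\|=\max_i|x_i|$. The all-ones vector is $\one$, and
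$\Fix(s)=\{x\mid s(x)=x\}$.

\section{PROBLEM FORMULATION}\label{sec:problem}

The states of $N$ agents start in $\X=[-1,1]^N$ and obey
\begin{equation}\label{eq:dyn}
\dot x_i=\sum_{j=1}^N p_{ij}\,s(x_j)-x_i,\qquad i=1,\dots,N.
\end{equation}
Throughout, $s:[-1,1]\to[-1,1]$ is \textbf{non-decreasing and
Lipschitz-continuous}, and $\bP=(p_{ij})$ is \textbf{row stochastic}, i.e.,
$p_{ij}\ge0$ and $\sum_jp_{ij}=1$. The model of \cite{source} is the case
$\bP=\boldsymbol{D}^{-1}\boldsymbol{A}$, where $\boldsymbol{A}$ and
$\boldsymbol{D}$ are the adjacency and degree matrices of a connected
undirected graph.

To treat the endpoints $\pm1$ like any other point, we set $s(x)=s(1)$ for
$x>1$ and $s(x)=s(-1)$ for $x<-1$. The vector field is then globally Lipschitz,
so solutions exist for all $t\ge0$ and are unique. Moreover,
\begin{equation}\label{eq:outside}
s(x)<x\ \text{ for }x>1,\qquad s(x)>x\ \text{ for }x<-1.
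\end{equation}

At $c\one$ the vector field equals $(s(c)-c)\one$. The \emph{synchronization
equilibria} are thus the points $c\one$ with $c\in\Fix(s)$. Such a point is
\emph{locally stable} if for every $\varepsilon>0$ there is $\delta>0$ such
that $\bx(0)\in\X$ and $\|\bx(0)-c\one\|<\delta$ imply
$\|\bx(t)-c\one\|<\varepsilon$ for all $t\ge0$. It is \emph{locally
asymptotically stable} if, in addition, all solutions starting in $\X$ close
enough to $c\one$ converge to it.

\begin{definition}\label{def:consistent}
Let $c\in\Fix(s)$ and $h(x)=(x-c)(s(x)-x)$.
\begin{itemize}
\item The signal $s$ is \emph{consistent} around $c$ (a ``consistent
estimation'' in \cite{source}) if $h\le0$ on a neighborhood of $c$.
\item It is \emph{weakly consistent} around $c$ if, for every $\varepsilon>0$,
there are $a\in(c-\varepsilon,c)$ and $b\in(c,c+\varepsilon)$ with $s(a)\ge a$
and $s(b)\le b$, i.e., with $h(a)\le0$ and $h(b)\le0$.
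\item The fixed point $c$ is \emph{regular} if, for some $\varepsilon>0$, each
of the intervals $(c-\varepsilon,c)$ and $(c,c+\varepsilon)$ is either
contained in $\Fix(s)$ or disjoint from it.
\end{itemize}
\end{definition}

By \eqref{eq:outside}, $h<0$ outside $[-1,1]$, so extending $s$ changes neither
its fixed points nor its consistency. Consistency implies weak consistency.
Isolated fixed points are regular. All fixed points are regular when $\Fix(s)$
is a finite union of points and intervals, as for $\tanh(kx)$ with $k>0$, or
for a piecewise affine signal with finitely many pieces.

In these terms, \cite[Theorem~1]{source} makes two assertions:
\begin{itemize}
\item[(A)] $c\one$ is locally stable exactly when $s$ is consistent around $c$;
\item[(B)] $c\one$ is locally asymptotically stable exactly when it is locally
stable and $c$ is isolated in $\Fix(s)$.
\end{itemize}

\section{ANALYSIS}\label{sec:analysis}

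We first bound the largest and smallest states, then deduce the stability
criterion, and finally examine the ``only if'' part of (A).

\subsection{Bounds on the extreme states}\label{sub:bounds}

For a solution $\bx$ of \eqref{eq:dyn}, write
\[
m=\liminf_{t\to\infty}\,\min_i x_i(t),\qquad
M=\limsup_{t\to\infty}\,\max_i x_i(t).
\]

\begin{lemma}\label{lem:bounds}
Every solution of \eqref{eq:dyn} has the following properties.
\begin{itemize}
\item[(i)] If $s(b)\le b$ and all agents start strictly below $b$, they stay
strictly below $b$. If $s(a)\ge a$ and all agents start strictly above $a$,
they stay strictly above $a$.
\item[(ii)] $M$ and $m$ are finite, $M\le s(M)$ and $m\ge s(m)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
We prove the statements on $b$ and $M$. Those on $a$ and $m$ follow by
reversing the inequalities. Let $b\in\R$, and suppose that all agents are at
most $b$ during $[t_0,t]$. On this interval, since $s$ is non-decreasing and
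$\bP$ is row stochastic, $\dot x_i\le s(b)-x_i$. Hence
$e^{\tau}(x_i(\tau)-s(b))$ is non-increasing in $\tau\in[t_0,t]$, which gives
\begin{equation}\label{eq:key}
x_i(t)\le\theta\,x_i(t_0)+(1-\theta)\,s(b),\quad \theta=e^{t_0-t}\in(0,1].
\end{equation}

(i) Suppose that some agent reaches $b$. Let $t$ be the first time at which
this happens, say $x_i(t)=b$. Since $x_i(0)<b$ and $s(b)\le b$, inequality
\eqref{eq:key} with $t_0=0$ gives $x_i(t)<b$, a contradiction.

(ii) By (i) and \eqref{eq:outside}, the solution is bounded. Let $b>M$. All
agents are below $b$ from some time $t_0$ on, so letting $t\to\infty$ in
\eqref{eq:key} gives $M\le s(b)$. Letting $b\downarrow M$ gives $M\le s(M)$.
\end{IEEEproof}

Applying (i) with all $a<-1$ and $b>1$ also shows that solutions starting in
$\X$ remain there, so they do not depend on the extension of $s$.

\subsection{Stability of the synchronization equilibria}\label{sub:stability}

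The criterion now follows by locating $m$ and $M$.

\begin{theorem}\label{thm:main}
Let $\bP$ be row stochastic, let $s:[-1,1]\to[-1,1]$ be non-decreasing and
Lipschitz-continuous, and let $c\in\Fix(s)$.
\begin{enumerate}
\item The equilibrium $c\one$ is locally stable if and only if $s$ is weakly
consistent around $c$. Consistency around $c$ is therefore always sufficient.
It is also necessary when $c$ is regular.
\item The equilibrium $c\one$ is locally asymptotically stable if and only if
it is locally stable and $c$ is isolated in $\Fix(s)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Let $s$ be weakly consistent. Given $\varepsilon>0$, take $a$ and $b$ as in
Definition~\ref{def:consistent}. The hypercube $(a,b)^N$ is a neighborhood of
$c\one$, lies within distance $\varepsilon$ of it, and is forward invariant by
Lemma~\ref{lem:bounds}(i). Hence $c\one$ is locally stable.

If $s$ is not weakly consistent, then for some $\varepsilon>0$ either $s(x)>x$
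on $(c,c+\varepsilon)$ or $s(x)<x$ on $(c-\varepsilon,c)$. The two cases are
symmetric, so assume the first. Let $c<a<y<c+\varepsilon$ and $\bx(0)=y\one$,
which is in $\X$ because $y<s(y)\le1$. Lemma~\ref{lem:bounds}(i) gives
$m\ge a>c$, and Lemma~\ref{lem:bounds}(ii) gives $m\notin(c,c+\varepsilon)$.
Thus $m\ge c+\varepsilon$, however close $y$ is to $c$, and $c\one$ is not
locally stable.

If $c$ is regular, then on a small interval on either side of $c$ the
continuous function $h$ vanishes everywhere or nowhere, so it has constant sign
there. Weak consistency excludes the positive sign, and so implies consistency.

2) Each fixed point $c'\neq c$ gives a constant solution $c'\one$, which does
not converge to $c\one$. Asymptotic stability therefore forces $c$ to be
isolated, and it includes stability by definition.

Conversely, let $c\one$ be locally stable and let $c$ be isolated, hence
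regular. By 1), there is an interval $I=[c-\varepsilon,c+\varepsilon]$ such
that $h<0$ on $I\setminus\{c\}$. A solution starting close enough to $c\one$
stays in $I^N$, so $m,M\in I$. In $I$, we have $s(x)<x$ to the right of $c$ and
$s(x)>x$ to its left. Lemma~\ref{lem:bounds}(ii) then forces $M\le c\le m$,
i.e., $\bx(t)\to c\one$.
\end{IEEEproof}

This proves (B) and the ``if'' part of (A) without restriction, and the ``only
if'' part of (A) at every regular fixed point. Neither symmetry nor
connectivity of the graph was used.

\begin{remark}
The last step also gives a domain of attraction; compare
\cite[Proposition~4]{source} and \cite[Proposition~3]{clustering}. Let $J$ be
an open interval containing $c$, with $h<0$ on $J\setminus\{c\}$, and let
$\bx(0)\in J^N$. Choose $a<c<b$ in $J$ with $\bx(0)\in(a,b)^N$. Then
$m,M\in[a,b]$ by Lemma~\ref{lem:bounds}(i), and $\bx(t)\to c\one$ by
Lemma~\ref{lem:bounds}(ii).
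\end{remark}

\subsection{The role of consistent estimation}\label{sub:consistent}

This subsection is not needed for the proof above. It shows first that
regularity cannot be dropped from Theorem~\ref{thm:main}, so that (A), and its
restatement in \cite[Theorem~1(i)]{clustering}, cannot be proved for all
admissible signals.

\begin{proposition}\label{prop:counter}
Define $s(0)=0$ and
\[
s(x)=x+\tfrac16\,x^2\sin(\pi/x),\qquad 0<|x|\le1 .
\]
Then $s$ is an increasing Lipschitz-continuous map of $[-1,1]$ onto itself. For
every row-stochastic $\bP$, the origin is locally stable, yet $s$ is not
consistent around $0$.
\end{proposition}

\begin{IEEEproof}
The function $s$ is continuous, and for $0<|x|\le1$,
\[
|s'(x)-1|=\frac{|2x\sin(\pi/x)-\pi\cos(\pi/x)|}{6}\le\frac{2+\pi}{6}<1 .
\]
So $s$ is increasing and $2$-Lipschitz. It fixes $\pm1/n$ for every integer
$n\ge1$. Hence it maps $[-1,1]$ onto itself and is weakly consistent around
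$0$, and the origin is locally stable by Theorem~\ref{thm:main}. However, at
the points $y_n=2/(4n+1)$, which tend to $0$, we have $h(y_n)=y_n^3/6>0$.
\end{IEEEproof}

The argument in \cite{source} passes from a forward invariant interval around
$c$ to a sign condition at all of its points. Invariance only constrains the
sign at the endpoints. The next result shows that (A) does hold for every
signal if stability is strengthened by requiring $\delta=\varepsilon$ for all
small $\varepsilon$.

\begin{proposition}\label{prop:balls}
Under the assumptions of Theorem~\ref{thm:main}, $s$ is consistent around $c$
if and only if the ball $\mathcal{B}_r=\{\bx\in\X\mid\|\bx-c\one\|<r\}$ is
forward invariant for all sufficiently small $r>0$.
\end{proposition}

\begin{IEEEproof}
If $s$ is consistent, apply Lemma~\ref{lem:bounds}(i) with $a=c-r$ and $b=c+r$.
Otherwise, there are points $y\in[-1,1]$ arbitrarily close to $c$ with
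$h(y)>0$. Along the solution from $y\one$, the derivative of $(x_i-c)^2$ at
$t=0$ is $2h(y)>0$. This solution therefore leaves $\mathcal{B}_r$ for every
$r$ slightly larger than $|y-c|$.
\end{IEEEproof}

\section{CONCLUSIONS AND FUTURE WORK}\label{sec:conclusions}

For a common non-decreasing Lipschitz-continuous signal and row-stochastic
weights, inequality \eqref{eq:key} is enough to decide the local stability and
local asymptotic stability of every synchronization equilibrium. The exact
condition for stability is weak consistency, which agrees with the condition of
\cite{source} at regular fixed points.

Inequality \eqref{eq:key} uses the monotonicity of $s$ but not its continuity.
A natural next step is to apply it to discontinuous quantizers, for which the
notion of solution and the one-sided limits of $s$ must be taken into account.

\end{document}
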